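\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\CC}{\mathrm{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\tu}{\widetilde{\boldsymbol{u}}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bp}{\boldsymbol{\varphi}}
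\newcommand{\bt}{\boldsymbol{\vartheta}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title[Controllability of the CBF equations: an elementary proof]{An elementary proof of the local exact controllability to bounded trajectories of the convective Brinkman-Forchheimer equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Convective Brinkman-Forchheimer equations, local exact controllability, Carleman estimates, Hardy's inequality, weak solutions}
\subjclass[2020]{Primary 35Q35; Secondary 93B05, 93B07, 93C20}

\begin{abstract}
This article concerns the convective Brinkman-Forchheimer (CBF) equations
\[
\partial_t\bu-\mu\Delta\bu+(\bu\cdot\nabla)\bu+\alpha\bu+\beta|\bu|^2\bu+\nabla p=\bff+\bt\one_\omega,\qquad\nabla\cdot\bu=0,
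\]
with $\mu,\alpha,\beta>0$ and the no-slip condition, in a bounded $\CC^2$ domain of $\R^d$, $d=2,3$. Kumar and Mohan showed that a square integrable control $\bt$, acting in any non-empty open set $\omega$, can steer the fluid onto a bounded trajectory if the initial velocities are close in $\LL^{2d-2}$. We give a short proof, which produces a controlled weak solution and needs closeness in $\LL^2$ only. The Carleman estimate for the adjoint system is proved in full from an estimate for compactly supported functions. The vorticity is cut off in a thin layer along the wall, and the energy and Hardy inequalities absorb the error. The nonlinear terms are then handled in the energy space by a time iteration. No Carleman estimate with boundary data, regularity theory for the Stokes system or inverse mapping theorem is used.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Throughout, $\Omega\subset\R^d$, $d=2,3$, is a bounded connected open set of class $\CC^2$, $\omega\subset\Omega$ is open and non-empty, and $T,\mu,\alpha,\beta$ are positive. We write $Q=\Omega\times(0,T)$, $Q_\omega=\omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The controlled convective Brinkman-Forchheimer (CBF) equations, a model of incompressible flow in a porous medium, read
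\begin{equation}\label{cbf}
\left\{
\begin{aligned}
\partial_t\bu-\mu\Delta\bu+(\bu\cdot\nabla)\bu+\alpha\bu+\beta|\bu|^2\bu+\nabla p&=\bff+\bt\one_\omega&&\text{in }Q,\\
\nabla\cdot\bu&=0&&\text{in }Q,\\
\bu&=\mathbf 0&&\text{on }\Sigma,\\
\bu(0)&=\bu_0&&\text{in }\Omega.
\end{aligned}
\right.
\end{equation}
The unknowns are the velocity $\bu$ and the pressure $p$. The force $\bff$ is given, and $\bt$ is the control.

\subsection{Statement of the problem}
Let $\HH$ and $\VV$ be the closures in $\LL^2(\Omega)^d$ and $\mathrm H^1_0(\Omega)^d$ of the smooth, compactly supported, divergence-free fields. We denote by $\|\cdot\|$ and $(\cdot,\cdot)$ the norm and inner product of $\LL^2(\Omega)$, and give $\VV$ the norm $\|\nabla\bv\|$. For a bounded interval $I$, set
\[
\XX(I)=\CC(\overline I;\HH)\cap\LL^2(I;\VV)\cap\LL^4(\Omega\times I)^d .
\]

Fix a solution $(\tu,\widetilde p)$ of \eqref{cbf} with $\bt=\mathbf 0$ and initial velocity $\tu_0\in\HH$, and assume that
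\begin{equation}\label{bounded}
\tu\in\LL^\infty(Q)^d.
\end{equation}
Given $\bu_0$ near $\tu_0$, one seeks a control for which \eqref{cbf} has a solution with $\bu(T)=\tu(T)$. We look for a \emph{weak solution}: the equations hold in the sense of distributions, with $(\bu\cdot\nabla)\bu=\nabla\cdot(\bu\otimes\bu)$, and $\bu-\tu$ belongs to $\XX(0,T)$ and has initial value $\bu_0-\tu_0$. Thus $\bu$ takes its boundary, initial and final values in the same sense as $\tu$, and it lies in the energy space whenever $\tu$ does.

The letters $C,c$ stand for positive constants that depend only on $\Omega$, $\omega$, $\mu$, $\alpha$, $\beta$ and $\|\tu\|_{\LL^\infty(Q)^d}$. Any further dependence is shown by a subscript.

\subsection{Main result and application}

\begin{theorem}\label{main}
Let $(\tu,\widetilde p)$ be an uncontrolled solution as above, satisfying \eqref{bounded}. There is $\delta>0$ such that, whenever $\bu_0\in\HH$ and
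\[
\|\bu_0-\tu_0\|_{\LL^2(\Omega)^d}\le\delta,
\]
one can find $\bt\in\LL^2(Q_\omega)^d$ and a weak solution $(\bu,p)$ of \eqref{cbf} with $\bu(T)=\tu(T)$.
\end{theorem}

Kumar and Mohan \cite[Theorem 1.1]{KM} obtain this conclusion for $\bu_0\in\HH\cap\LL^4(\Omega)^d$ with $\bu_0-\tu_0$ small in $\LL^{2d-2}(\Omega)^d$. Since $\LL^{2d-2}(\Omega)$ embeds in $\LL^2(\Omega)$, Theorem \ref{main} contains their theorem.

\begin{remark}
Both theorems assert that a controlled solution exists. For $d=3$, the proof in \cite{KM} also places $\bu-\tu$ in $\LL^4(0,T;\LL^{12}(\Omega)^3)\cap\LL^6(Q)^3$, because its inversion argument requires this. We neither need nor claim that integrability, and we do not claim uniqueness of weak solutions.
\end{remark}

As in \cite{KM}, one may take for $\tu$ a bounded stationary flow, stable or not. Every velocity in a small enough ball of $\HH$ around this flow can then be brought exactly to it at time $T$.

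\subsection{Strategy and literature review}
For the Navier-Stokes equations with the no-slip condition, local exact controllability by a distributed control is due to Imanuvilov \cite{Im}, following the method of Fursikov and Imanuvilov \cite{FI}. The assumptions on the trajectory were relaxed by Fern\'andez-Cara, Guerrero, Imanuvilov and Puel \cite{FGIP}, and Puel \cite{Puel} treats trajectories that are merely bounded. The proof in \cite{KM} adapts \cite{Puel} to the CBF equations.

The main obstacle in that proof is the wall. Taking the curl removes the pressure, but the vorticity satisfies no boundary condition. One therefore quotes Carleman estimates for non-homogeneous boundary value problems, due to Imanuvilov and Puel \cite{IP} and to Imanuvilov, Puel and Yamamoto \cite{IPY}, which rest on pseudodifferential calculus. The fractional trace norm that appears is bounded by the $\mathrm H^2$ regularity of the Stokes system. The nonlinear step then requires controllability with weighted sources, maximal $\LL^p$-$\LL^q$ regularity, real interpolation and an inverse mapping theorem. Our proof replaces all of this by three steps.

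\begin{itemize}
\item We use Carleman estimates only for compactly supported functions. If $\tau(t)$ is the large parameter, we cut off at distance about $1/\tau$ from the wall. This creates an error in the layer, multiplied by a power of $\tau$ that is too large to be absorbed directly (Proposition \ref{interior}).

\item The error is nevertheless negligible (Lemma \ref{layer}). In the layer, the weight is comparable to a function of $t$ alone, so the ordinary energy inequality applies and the pressure drops out. It bounds $|\nabla\by|^2$ by $\tau^{3/2}|\by|^2$ in the mean, where $\by$ is the adjoint velocity. Within distance $\tau^{-7/8}$ of the wall, Hardy's inequality absorbs the latter term. Farther in, the Carleman weight has grown by a factor $\exp(c\tau^{1/8})$, which beats every power of $\tau$.

\item We apply null controls of the linearized system to the nonlinear system on shorter and shorter intervals. An energy estimate in $\VV'$ shows that the linearization error of a weak solution is quadratic (Lemma \ref{quadratic}), and this makes the iteration converge.
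\end{itemize}

The treatment of the wall in the first two steps is the main point of this article, and we have not seen it elsewhere. Much of the rest is borrowed. The weights and the computation in Lemma \ref{basic} come from \cite{FI}. Carleman estimates with a source in divergence form are due to Imanuvilov and Yamamoto \cite{IY}. We reprove the case we need by subtracting the solution of a strongly damped equation, a device known in unique continuation theory. The pairing of a parabolic estimate for the vorticity with an elliptic one for the velocity, the removal of the local vorticity term, and the use of the boundary value of the weight follow \cite{IPY,Puel}. Chaves-Silva and Lebeau \cite{CL} also exploit a gap between the frequency of the velocity and the Carleman parameter, by semiclassical methods, for sums of Stokes eigenfunctions.

The passage from the cost of fast linear controls to a nonlinear result goes back to Liu, Takahashi and Tucsnak \cite{LTT}. The direct iteration is that of Alabau-Boussouira, Cannarsa and Urbani \cite{ACU}; see Marbach's notes \cite{Ma}. Such iterations have recently been applied to the Navier-Stokes equations in \cite{LLWZ,NS}, and \cite{LLWZ} also measures the error after an interval of free evolution. Both works quote the linear Carleman estimate from \cite{FGIP}.

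Besides textbook facts on Sobolev spaces and weak solutions, we quote only the existence of a weight function (Lemma \ref{eta}) and Hardy's inequality.

\subsection{Organization of the article}
Section \ref{sec2} sets up the equations for $\bu-\tu$. The Carleman estimates and the observability inequality occupy Section \ref{sec3}. Section \ref{sec4} converts the latter into null controls, and Section \ref{sec5} completes the proof of Theorem \ref{main}.

\section{Solvability of the Perturbed and Linearized CBF Equations}\label{sec2}

Define
\begin{align*}
\cK(t)\bp&=-(\nabla\bp+(\nabla\bp)^\top)\tu+\alpha\bp+\beta|\tu|^2\bp+2\beta(\bp\cdot\tu)\tu,\\
\mathfrak a(t;\bv,\bp)&=\mu(\nabla\bv,\nabla\bp)+(\bv,\cK(t)\bp),\\
\cN(\bv)&=-\nabla\cdot(\bv\otimes\bv)-\beta|\bv|^2(\bv+\tu)-2\beta(\bv\cdot\tu)\bv .
\end{align*}
By \eqref{bounded}, there is a constant $M$, depending only on $\alpha$, $\beta$ and $\|\tu\|_{\LL^\infty(Q)^d}$, such that
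\begin{equation}\label{Kbound}
|\cK\bp|\le M(|\bp|+|\nabla\bp|).
\end{equation}
Hence $\mathfrak a$ is bounded on $\VV\times\VV$, and $\mathfrak a(t;\bv,\bv)\ge\frac\mu2\|\nabla\bv\|^2-C\|\bv\|^2$.

Subtracting the equation of $\tu$ from \eqref{cbf} leads to the following equation for $\bv=\bu-\tu$:
\begin{equation}\label{NL}
\frac{\dd}{\dd t}(\bv,\bp)+\mathfrak a(t;\bv,\bp)=\langle\cN(\bv),\bp\rangle+(\bt\one_\omega,\bp)\qquad\text{for all }\bp\in\VV.
\end{equation}
Conversely, if $\bv\in\XX(0,T)$ solves \eqref{NL}, de Rham's theorem provides a distribution $q$ such that $(\tu+\bv,\widetilde p+q)$ is a weak solution of \eqref{cbf} with $\bu_0=\tu_0+\bv(0)$; see \cite[Chapter III]{Te}. So it suffices to steer a solution of \eqref{NL} to zero.

\subsection{The linearized system}
Let $I=(a,b)\subset(0,T)$ and $\bt\in\LL^2(\omega\times I)^d$. The linearized system and its adjoint are
\begin{align}
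\frac{\dd}{\dd t}(\by(t),\bp)+\mathfrak a(t;\by(t),\bp)&=(\bt\one_\omega,\bp)&&\text{for all }\bp\in\VV,\label{LIN}\\
-\frac{\dd}{\dd t}(\bv,\bp(t))+\mathfrak a(t;\bv,\bp(t))&=0&&\text{for all }\bv\in\VV.\label{ADJ}
\end{align}
By J.-L. Lions' theorem on linear parabolic equations \cite[Chapter 3]{LM}, given $\by(a)\in\HH$ and $\bp(b)\in\HH$, each has a unique solution in $\LL^2(I;\VV)\cap\mathrm H^1(I;\VV')\subset\CC(\overline I;\HH)$. Differentiating $(\by,\bp)$ gives
\begin{equation}\label{duality}
(\by(b),\bp(b))=(\by(a),\bp(a))+\int_{\omega\times I}\bt\cdot\bp .
\end{equation}

\subsection{Weak solutions}
For $\bv\in\XX(I)$, put
\[
\cE_I(\bv)=\sup_{I}\|\bv\|^2+\int_{\Omega\times I}\big(|\nabla\bv|^2+|\bv|^4\big).
\]

\begin{lemma}\label{exist}
Let $I=(a,b)\subset(0,T)$ have length at most $2$. For $\bv_a\in\HH$ and $\bt\in\LL^2(\omega\times I)^d$, equation \eqref{NL} has a solution $\bv\in\XX(I)$ with $\bv(a)=\bv_a$ and
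\begin{equation}\label{energy}
\cE_I(\bv)\le C\big(\|\bv_a\|^2+\|\bt\|^2_{\LL^2(\omega\times I)}\big).
\end{equation}
\end{lemma}

\begin{proof}
This is the usual Galerkin construction. For $\bv\in\VV\subset\LL^4(\Omega)^d$,
\[
\langle\cN(\bv),\bv\rangle=-\beta\int_\Omega\big(|\bv|^4+3|\bv|^2\,\bv\cdot\tu\big)\le-\frac\beta2\|\bv\|_{\LL^4}^4+C\|\bv\|^2 .
\]
By Gronwall's lemma, the approximations built on the Stokes eigenfunctions satisfy \eqref{energy}. Their time derivatives are bounded in $\LL^{4/3}(I;\VV')$, because $\|\cN(\bv)\|_{\VV'}\le C(\|\bv\|_{\LL^4}^2+\|\bv\|_{\LL^4}^3)$. By the Aubin-Lions lemma, a subsequence converges in $\LL^2(\Omega\times I)^d$, hence in $\LL^3(\Omega\times I)^d$. Its limit $\bv$ satisfies \eqref{NL}, the initial condition and \eqref{energy}.

Finally, $\bv\in\LL^2(I;\VV)\cap\LL^4(\Omega\times I)^d$ and $\partial_t\bv\in\LL^2(I;\VV')+\LL^{4/3}(\Omega\times I)^d$. Extend $\bv$ by reflection and mollify in time. The mollifications $\bv_n$ and their derivatives converge in these mutually dual spaces. Thus $\|\bv_n-\bv_m\|^2\to0$ in $\mathrm W^{1,1}(I)$, hence uniformly, and $\bv\in\CC(\overline I;\HH)$.
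\end{proof}

\section{Carleman Estimates and the Observability Inequality}\label{sec3}

In this section $0<h\le1$, and $\omega_0$ is a fixed open ball with $\overline{\omega_0}\subset\omega$. We set
\[
Q_h=\Omega\times(0,h),\qquad\cO=\omega\times(0,h),\qquad\cO_0=\omega_0\times(0,h).
\]
Integrals with no indicated domain are over $Q_h$. In keeping with our convention, $C$ and $c$ do not depend on $h$ or on the parameters $\lambda,s,R$ introduced below.

\subsection{Weight functions}

\begin{lemma}[{\cite[Lemma 1.1]{FI}}]\label{eta}
There is $\eta\in\CC^2(\overline\Omega)$ with $0<\eta\le1$ in $\Omega$, $\eta=0$ on $\partial\Omega$, and $\nabla\eta\neq0$ on $\overline\Omega\setminus\omega_0$.
\end{lemma}

Hardy's inequality \cite{Ne} states that $\|y/\operatorname{dist}(\cdot,\partial\Omega)\|\le C\|\nabla y\|$ for $y\in\mathrm H^1_0(\Omega)$, in any bounded Lipschitz domain. Since $\nabla\eta\ne0$ on $\partial\Omega$, we have $\eta\ge c\operatorname{dist}(\cdot,\partial\Omega)$, and therefore
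\begin{equation}\label{hardy}
\|\by\|\le\|\by/\eta\|\le C\|\nabla\by\|\qquad\text{for }\by\in\VV.
\end{equation}

We always assume that
\[
\lambda\ge\lambda_0\qquad\text{and}\qquad s\ge e^{4\lambda},
\]
where $\lambda_0\ge1$ is a large constant, with the same dependence as $C$, that will be increased finitely many times. Define
\[
\tau(t)=\frac{s}{t^2(h-t)^2},\qquad\psi=\tau\,(e^{\lambda\eta}-e^{2\lambda}),\qquad\xi=\lambda\tau e^{\lambda\eta}.
\]
Then $|\tau'|\le2s^{-1/2}\tau^{3/2}$, and on $\overline\Omega\times(0,h)$ we have
\begin{equation}\label{weights}
\begin{gathered}
\nabla\psi=\xi\nabla\eta,\qquad\nabla\xi=\lambda\xi\nabla\eta,\qquad\lambda^2\le s\le\tau\le\xi,\\
\psi\le-\tau,\qquad|\partial_t\psi|\le2\tau^{3/2},\qquad|\partial_t\xi|\le2\xi^{3/2}.
\end{gathered}
\end{equation}
In particular, $\xi^3e^{2\psi}\le C_\lambda$. The \emph{layer} is the set
\[
B=\{(x,t)\in Q_h:\ \tau(t)\eta(x)\le2\}.
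\]

Fix a smooth $\zeta:\R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. For large $R$, let
\[
\chi=\zeta(\tau\eta)\,\zeta(R/\tau),\qquad\chi_1=\zeta(3\tau\eta)\,\zeta(3R/\tau).
\]
Both are $\CC^2$ and compactly supported in $Q_h$. Moreover, $\chi_1=1$ near $\operatorname{supp}\chi$, and $\chi=1$ outside $B_R:=B\cup\{\tau\ge R/2\}$. Both functions satisfy the bounds
\begin{equation}\label{cutoff}
|\nabla\chi|\le C\xi,\qquad|\Delta\chi|+|\partial_t\chi|\le C\xi^2 .
\end{equation}

\subsection{Interior Carleman estimates}
To treat the Laplace and heat operators together, let $\kappa\in\{0,1/\mu\}$. For scalar functions $w$, set
\[
\cP w=\kappa\partial_tw-\Delta w+2\nabla\psi\cdot\nabla w-|\nabla\psi|^2w,\qquad
\cI(w)=\int\big(\xi|\nabla w|^2+\xi^3w^2\big).
\]

\begin{lemma}\label{basic}
If $w$ has compact support in $Q_h$, and $w$, $\nabla w$ and $\cP w$ are square integrable, then
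\[
\lambda\,\cI(w)\le C\int|\cP w|^2+C\lambda\int_{\cO_0}\xi^3w^2 .
\]
\end{lemma}

\begin{proof}
Since $\kappa\partial_t-\Delta$ commutes with mollification, we may assume that $w\in\CC_c^\infty(Q_h)$. Choose $\theta_0\in\CC_c^\infty(\omega_0)$, $\theta_0\ge0$, positive at the critical points of $\eta$. Put $\gamma=\lambda\xi(|\nabla\eta|^2+\theta_0)$ and
\[
Sw=-\Delta w-|\nabla\psi|^2w,\qquad Aw=\kappa\partial_tw+2\nabla\psi\cdot\nabla w+2\gamma w .
\]
As $Sw+Aw=\cP w+2\gamma w$ and $\gamma^2\le C\xi^3$, we have
\begin{equation}\label{upper}
\int Sw\,Aw\le\int|\cP w|^2+C\,\cI(w).
\end{equation}
Integration by parts, with no boundary terms, gives
\begin{align*}
\int Sw\,Aw={}&\int\Big(2\nabla^2\psi(\nabla w,\nabla w)+(2\gamma-\Delta\psi)|\nabla w|^2+2w\nabla\gamma\cdot\nabla w\Big)\\
&+\int\Big(2\nabla^2\psi(\nabla\psi,\nabla\psi)-(2\gamma-\Delta\psi)|\nabla\psi|^2+\frac\kappa2\partial_t|\nabla\psi|^2\Big)w^2 .
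\end{align*}
By \eqref{weights}, we have $\nabla^2\psi=\lambda\xi\,\nabla\eta\otimes\nabla\eta+\xi\nabla^2\eta$, $|\nabla\gamma|\le C\xi^2$ and $\big|\partial_t|\nabla\psi|^2\big|\le C\xi^3$. Dropping the non-negative term $2\lambda\xi(\nabla\eta\cdot\nabla w)^2$, we obtain
\begin{align*}
\int Sw\,Aw&\ge\lambda\int\Big(\xi\big(|\nabla\eta|^2+2\theta_0\big)|\nabla w|^2+\xi^3|\nabla\eta|^2\big(|\nabla\eta|^2-2\theta_0\big)w^2\Big)-C\,\cI(w)\\
&\ge(c\lambda-C)\,\cI(w)-C\lambda\int_{\cO_0}\xi^3w^2 .
\end{align*}
Together with \eqref{upper}, this proves the lemma for large $\lambda_0$.
\end{proof}

Next we allow a source in divergence form.

\begin{lemma}\label{divergence}
Let $w$, $\nabla w$, $g$ and $G$ be square integrable and vanish outside $\operatorname{supp}\chi$. If $\cP w=g+\nabla\cdot G$, then
\[
\lambda\,\cI(w)\le CJ+C\lambda\int_{\cO_0}\xi^3w^2,\qquad\text{where }J=\int\big(g^2+\xi^2|G|^2\big).
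\]
\end{lemma}

\begin{proof}
Choose $0<t_1<t_2<h$ such that $D=\Omega\times(t_1,t_2)$ contains $\operatorname{supp}\chi_1$. The coefficients of $\cP$ are bounded on $D$. For a large constant $\Lambda$, let $w_1\in\LL^2(t_1,t_2;\mathrm H^1_0(\Omega))$ solve
\[
\cP w_1+\Lambda\xi^2w_1=g+\nabla\cdot G\quad\text{in }D,\qquad\text{with }w_1(t_1)=0\text{ if }\kappa>0 .
\]
The spatial part of this operator is coercive, because $|\nabla\psi|\le C\xi$. So $w_1$ exists, by the Lax-Milgram theorem if $\kappa=0$ and by Lions' theorem if $\kappa>0$. Test the equation with $\xi^2w_1$, discard the non-negative term at $t_2$, and use \eqref{weights}:
\[
\int_D\big(\xi^2|\nabla w_1|^2+\Lambda\xi^4w_1^2\big)\le C\int_D\big(\xi^2|w_1|+|g|+\xi|G|\big)\big(\xi|\nabla w_1|+\xi^2|w_1|\big).
\]
Here $C$ does not depend on $\Lambda$. We can thus fix $\Lambda$, independently of $h,\lambda,s,R$, so that
\begin{equation}\label{w1}
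\int_D\big(\xi^2|\nabla w_1|^2+\xi^4w_1^2\big)\le CJ .
\end{equation}
Since $\lambda\le\xi$, this and \eqref{cutoff} give $\lambda\,\cI(\chi_1w_1)\le CJ$.

The function $w_2=w-\chi_1w_1$ has compact support in $Q_h$. As $\chi_1=1$ near $\operatorname{supp}\chi$,
\[
\cP w_2=\Lambda\xi^2\chi_1w_1+2\nabla\chi_1\cdot\nabla w_1-\big(\kappa\partial_t\chi_1-\Delta\chi_1+2\nabla\psi\cdot\nabla\chi_1\big)w_1 .
\]
So $\int|\cP w_2|^2\le CJ$, by \eqref{cutoff} and \eqref{w1}. Lemma \ref{basic} yields
\[
\lambda\,\cI(w_2)\le CJ+C\lambda\int_{\cO_0}\xi^3w^2+C\lambda\,\cI(\chi_1w_1).
\]
We conclude by using $\cI(w)\le2\,\cI(w_2)+2\,\cI(\chi_1w_1)$.
\end{proof}

Cutting off now gives an estimate that requires no boundary condition.

\begin{proposition}\label{interior}
Let $m\in\{0,1\}$. If $y\in\LL^2(Q_h)$, $F\in\LL^2(Q_h)^d$ and $\kappa\partial_ty-\Delta y=\nabla\cdot F$ in $Q_h$, then $\nabla y$ is locally square integrable in $Q_h\setminus B$, and
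\begin{equation}\label{intest}
\begin{split}
&\lambda\int_{Q_h\setminus B}e^{2\psi}\xi^{-m}\big(|\nabla y|^2+\xi^2y^2\big)\\
&\qquad\le C\int e^{2\psi}\xi^{1-m}|F|^2+C\int_Be^{2\psi}\xi^{3-m}y^2+C\lambda\int_{\cO_0}e^{2\psi}\xi^{2-m}y^2 .
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
We have $(\kappa\partial_t-\Delta)(\chi y)=g_0+\nabla\cdot G_0$, where
\[
g_0=(\kappa\partial_t\chi+\Delta\chi)y-\nabla\chi\cdot F,\qquad G_0=\chi F-2y\nabla\chi .
\]
By \eqref{cutoff},
\begin{equation}\label{g0}
|g_0|+\xi|G_0|\le C\xi|F|+C\xi^2|y|\one_{B_R}.
\end{equation}
The Fourier transform in $(x,t)$ gives $|k|^2|\widehat{\chi y}|\le|\widehat{g_0}|+|k||\widehat{G_0}|$, where $k$ is dual to $x$. Since $\chi y$ is square integrable, so is $\nabla(\chi y)$.

Let $\Phi=\psi-\frac{m+1}2\log\xi$ and $w=e^{\Phi}\chi y$. Then $e^\Phi(\kappa\partial_t-\Delta)(\chi y)=\cP w+g_1$, with
\[
g_1=2\nabla(\Phi-\psi)\cdot\nabla w+\big(|\nabla\psi|^2-|\nabla\Phi|^2+\Delta\Phi-\kappa\partial_t\Phi\big)w .
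\]
From $\nabla(\Phi-\psi)=-\frac{m+1}2\lambda\nabla\eta$ and \eqref{weights}, we get $|\nabla\Phi|\le C\xi$ and $|g_1|\le C(\xi^{1/2}|\nabla w|+\xi^{3/2}|w|)$. Apply Lemma \ref{divergence} with $G=e^\Phi G_0$ and $g=e^\Phi(g_0-\nabla\Phi\cdot G_0)-g_1$. In view of \eqref{g0},
\[
\lambda\,\cI(w)\le C\,\cI(w)+C\int e^{2\Phi}\xi^2|F|^2+C\int_{B_R}e^{2\Phi}\xi^4y^2+C\lambda\int_{\cO_0}e^{2\Phi}\xi^3y^2 .
\]
For large $\lambda_0$, the first term on the right is absorbed. Outside $B_R$ we have $e^\Phi y=w$ and $e^\Phi\nabla y=\nabla w-w\nabla\Phi$. Since $e^{2\Phi}=\xi^{-m-1}e^{2\psi}$, we obtain \eqref{intest} with $B_R$ in place of $B$. Now let $R\to\infty$, using monotone convergence on the left and dominated convergence on the right.
\end{proof}

\subsection{Carleman estimate for the Stokes system}
Consider $\by\in\LL^2(0,h;\VV)\cap\mathrm H^1(0,h;\VV')$ such that
\begin{equation}\label{stokes}
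\partial_t\by-\mu\Delta\by=\bk\ \text{ in }\LL^2(0,h;\VV'),\qquad|\bk|\le M(|\by|+|\nabla\by|)\ \text{ a.e. in }Q_h,
\end{equation}
with $M$ as in \eqref{Kbound}. Testing with $\by$ gives
\begin{equation}\label{dissip}
\frac{\dd}{\dd t}\|\by\|^2+\mu\|\nabla\by\|^2\le C\|\by\|^2 .
\end{equation}
The following lemma is our whole treatment of the boundary.

\begin{lemma}\label{layer}
Every solution of \eqref{stokes} satisfies
\[
\int_Be^{2\psi}\xi^3\big(|\by|^2+|\nabla\by|^2\big)\le C_\lambda\int e^{2\psi}|\by|^2 .
\]
\end{lemma}

\begin{proof}
Let $\check\psi(t)=\tau(t)(1-e^{2\lambda})$ be the value of $\psi$ on $\partial\Omega$, and put $r(t)=\tau^3e^{2\check\psi}$. Then $r$ tends to $0$ at both ends of $(0,h)$, and $|r'|\le C\tau^{3/2}r$ by \eqref{weights}. Multiplying \eqref{dissip} by $r$ and integrating in time, we find
\begin{equation}\label{wenergy}
\int r|\nabla\by|^2\le C\int\tau^{3/2}r|\by|^2 .
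\end{equation}
At points where $\eta\le\tau^{-7/8}$, we have $\tau^{3/2}\le\tau^{-1/4}\eta^{-2}$. At all other points, $\psi-\check\psi\ge\tau\eta\ge\tau^{1/8}$, so that $\tau^{3/2}r\le\tau^{9/2}e^{-2\tau^{1/8}}e^{2\psi}\le Ce^{2\psi}$. In both cases,
\[
\tau^{3/2}r\le s^{-1/4}\frac r{\eta^2}+Ce^{2\psi}.
\]
Insert this in \eqref{wenergy} and apply Hardy's inequality \eqref{hardy} at each time:
\[
\int r|\nabla\by|^2\le Cs^{-1/4}\int r|\nabla\by|^2+C\int e^{2\psi}|\by|^2 .
\]
As $s^{-1/4}\le e^{-\lambda_0}$, the first term on the right is absorbed when $\lambda_0$ is large. With \eqref{hardy} again, this gives
\[
\int r\big(|\by|^2+|\nabla\by|^2\big)\le C\int e^{2\psi}|\by|^2 .
\]
Finally, on $B$ we have $\psi-\check\psi\le\lambda e^\lambda\tau\eta\le2\lambda e^\lambda$, and hence $e^{2\psi}\xi^3\le C_\lambda r$.
\end{proof}

\begin{theorem}\label{carleman}
There are $\lambda$ and $s$, independent of $h\in(0,1]$, such that every solution of \eqref{stokes} satisfies
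\[
\int e^{2\psi}\big(|\nabla\by|^2+\xi^2|\by|^2\big)\le C\int_{\cO}e^{2\psi}\xi^3|\by|^2 .
\]
\end{theorem}

\begin{proof}
Let $\bz$ be the vorticity matrix, $z_{ij}=\partial_jy_i-\partial_iy_j$. Test \eqref{stokes} with the divergence-free fields $\boldsymbol e_i\partial_j\phi-\boldsymbol e_j\partial_i\phi$, where $\phi\in\CC_c^\infty(Q_h)$. This gives the first of the equations
\begin{equation}\label{pair}
\mu^{-1}\partial_tz_{ij}-\Delta z_{ij}=\mu^{-1}(\partial_jk_i-\partial_ik_j),\qquad\Delta y_i=\sum_j\partial_jz_{ij}\qquad\text{in }Q_h,
\end{equation}
and the second follows from $\nabla\cdot\by=0$. Write
\begin{align*}
Y&=\int e^{2\psi}\big(|\nabla\by|^2+\xi^2|\by|^2\big),&
Z&=\int_{Q_h\setminus B}e^{2\psi}\big(\xi^{-1}|\nabla\bz|^2+\xi|\bz|^2\big),\\
E&=\int_Be^{2\psi}\xi^3\big(|\by|^2+|\nabla\by|^2\big),&
L&=\int_{\cO}e^{2\psi}\xi^3|\by|^2 .
\end{align*}

Apply Proposition \ref{interior} to the first equation in \eqref{pair}, with $\kappa=1/\mu$ and $m=1$. It shows that $Z$ is finite and that
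\[
\lambda Z\le C(Y+E)+C\lambda\int_{\cO_0}e^{2\psi}\xi|\bz|^2 .
\]
Fix $\theta\in\CC_c^\infty(\omega)$ with $\theta\ge0$ and $\theta=1$ on $\omega_0$. For large $\lambda_0$, the set $\operatorname{supp}\theta\times(0,h)$ does not meet $B$. Since $|\bz|^2=2\sum_{i,j}z_{ij}\partial_jy_i$, integration by parts and the Cauchy-Schwarz inequality give
\[
\int_{\cO_0}e^{2\psi}\xi|\bz|^2\le-2\sum_{i,j}\int y_i\,\partial_j\big(\theta e^{2\psi}\xi z_{ij}\big)\le CL^{1/2}Z^{1/2}.
\]
Consequently,
\begin{equation}\label{Zbound}
\lambda Z\le C(Y+E+\lambda L).
\end{equation}

Next, apply Proposition \ref{interior} to the second equation in \eqref{pair}, with $\kappa=0$ and $m=0$. All the integrals over $B$ are bounded by $CE$, so
\begin{equation}\label{Ybound}
\lambda Y\le C(Z+\lambda E+\lambda L).
\end{equation}
From \eqref{Zbound} and \eqref{Ybound} we get $\lambda^2Y\le CY+C\lambda^2(E+L)$. Fix $\lambda$ so large that this implies $Y\le C(E+L)$. By Lemma \ref{layer} and $\xi\ge s$, we have $E\le C_\lambda s^{-2}Y$. Fixing $s$ large, we conclude that $Y\le CL$.
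\end{proof}

\subsection{Observability inequality}
From here on, $\lambda$ and $s$ keep the values just chosen and count as constants.

\begin{theorem}\label{observ}
There is a constant $C_0$ such that, if $0<h\le1$ and $I=(a,a+h)\subset(0,T)$, every solution of \eqref{ADJ} on $I$ satisfies
\[
\|\bp(a)\|\le e^{C_0/h^4}\|\bp\|_{\LL^2(\omega\times I)} .
\]
\end{theorem}

\begin{proof}
The function $\by(t)=\bp(a+h-t)$ satisfies \eqref{stokes} with $\bk=-\cK(a+h-t)\by$. By \eqref{dissip}, $\|\by(h)\|\le C\|\by(t)\|$ for $0<t<h$. For $h/3<t<2h/3$ we have $\tau\le Ch^{-4}$, and hence $\xi^2e^{2\psi}\ge e^{-C/h^4}$. Since $\xi^3e^{2\psi}\le C$ everywhere, Theorem \ref{carleman} gives
\[
\|\by(h)\|^2\le\frac Ch\int_{h/3}^{2h/3}\|\by\|^2\,\dd t\le\frac Ch\,e^{C/h^4}\int_{\cO}|\by|^2 .
\]
As $h\le1$, the factor on the right is at most $e^{2C_0/h^4}$ for a suitable $C_0$.
\end{proof}

\section{Null Controllability of the Linearized System}\label{sec4}

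We need only the system without a source term, for which the classical duality argument is enough.

\begin{theorem}\label{null}
Let $0<h\le1$, $I=(a,a+h)\subset(0,T)$ and $\bv_a\in\HH$. There is a control with
\[
\|\bt\|_{\LL^2(\omega\times I)}\le e^{C_0/h^4}\|\bv_a\|
\]
such that the solution of \eqref{LIN} with $\by(a)=\bv_a$ satisfies $\by(a+h)=\mathbf 0$.
\end{theorem}

\begin{proof}
The restrictions to $\omega\times I$ of the solutions of \eqref{ADJ} form a subspace of $\LL^2(\omega\times I)^d$. By Theorem \ref{observ}, the linear form $\bp|_{\omega\times I}\mapsto-(\bv_a,\bp(a))$ is well defined on it and has norm at most $e^{C_0/h^4}\|\bv_a\|$. Let $\bt$ be its Riesz representative in the closure of the subspace. Then \eqref{duality} gives $(\by(a+h),\bp(a+h))=0$, and $\bp(a+h)\in\HH$ is arbitrary.
\end{proof}

\section{The Nonlinear Problem}\label{sec5}

\subsection{The linearization error}

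\begin{lemma}\label{quadratic}
Let $I=(a,b)\subset(0,T)$ have length at most $2$. Let $\bv\in\XX(I)$ solve \eqref{NL} and let $\by$ solve \eqref{LIN}, with the same control and the same value at $a$. Then
\[
\|\bv-\by\|_{\LL^2(I;\HH)}\le C\big(\cE_I(\bv)+\cE_I(\bv)^{3/2}\big).
\]
\end{lemma}

\begin{proof}
For $\bp\in\VV$, H\"older's inequality and the embedding $\VV\subset\LL^6(\Omega)^d$ give
\[
|\langle\cN(\bv),\bp\rangle|\le C\|\bv\|_{\LL^4}^2\|\nabla\bp\|+C\|\bv\|\,\|\bv\|_{\LL^6}^2\|\bp\|_{\LL^6}\le C(1+\|\bv\|)\|\nabla\bv\|^2\|\nabla\bp\| .
\]
Hence
\[
N:=\int_I\|\cN(\bv)\|_{\VV'}\,\dd t\le C\big(\cE_I(\bv)+\cE_I(\bv)^{3/2}\big).
\]

The difference $\bw=\bv-\by$ belongs to $\LL^2(I;\VV)\cap\mathrm W^{1,1}(I;\VV')$ and vanishes at $a$. For almost every $t$,
\[
\langle\partial_t\bw,\bp\rangle+\mu(\nabla\bw,\nabla\bp)+(\bw,\cK\bp)=\langle\cN(\bv),\bp\rangle\qquad\text{for all }\bp\in\VV.
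\]
Take for $\bp$ the Riesz representative in $\VV$ of $\bw(t)\in\VV'$. Then
\[
\|\nabla\bp\|=\|\bw\|_{\VV'},\qquad(\nabla\bw,\nabla\bp)=\|\bw\|^2,\qquad\langle\partial_t\bw,\bp\rangle=\frac12\frac{\dd}{\dd t}\|\bw\|_{\VV'}^2 .
\]
Moreover, $\|\cK\bp\|\le C\|\bw\|_{\VV'}$ by \eqref{Kbound}. Young's inequality therefore gives
\[
\frac{\dd}{\dd t}\|\bw\|_{\VV'}^2+\mu\|\bw\|^2\le C\|\bw\|_{\VV'}^2+2\|\cN(\bv)\|_{\VV'}\|\bw\|_{\VV'} .
\]
Let $W=\sup_I\|\bw\|_{\VV'}$. By Gronwall's lemma, $W^2+\int_I\|\bw\|^2\,\dd t\le CNW$. Thus $W\le CN$, and then $\int_I\|\bw\|^2\,\dd t\le CN^2$.
\end{proof}

\begin{lemma}\label{step}
There is a constant $C_1>0$ with the following property. Let $0<h\le1$, $(a,a+2h)\subset(0,T)$ and $K=e^{C_1/h^4}$, and let $\bv_a\in\HH$ with $\|\bv_a\|\le1$. Then there are a time $b\in(a+h,a+2h)$, a control $\bt$ and a solution $\bv\in\XX(a,b)$ of \eqref{NL} with $\bv(a)=\bv_a$, such that
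\[
\|\bt\|^2_{\LL^2(\omega\times(a,b))}+\cE_{(a,b)}(\bv)\le K^2\|\bv_a\|^2\qquad\text{and}\qquad\|\bv(b)\|\le K\|\bv_a\|^2 .
\]
\end{lemma}

\begin{proof}
Let $I=(a,a+2h)$. Take the control of Theorem \ref{null} on $(a,a+h)$ and extend it by zero. The corresponding solution $\by$ of \eqref{LIN} vanishes on $(a+h,a+2h)$. For the same control, Lemma \ref{exist} gives a solution $\bv$ of \eqref{NL} with $\cE_I(\bv)\le e^{C/h^4}\|\bv_a\|^2$. By Lemma \ref{quadratic} and $\|\bv_a\|\le1$,
\[
\int_{a+h}^{a+2h}\|\bv\|^2\,\dd t\le\int_I\|\bv-\by\|^2\,\dd t\le e^{C/h^4}\|\bv_a\|^4 .
\]
So $\|\bv(b)\|^2\le h^{-1}e^{C/h^4}\|\bv_a\|^4$ for some $b\in(a+h,a+2h)$. Restrict $\bv$ and $\bt$ to $(a,b)$, and take $C_1$ large.
\end{proof}

\subsection{Local exact controllability to trajectories}

\begin{proof}[Proof of Theorem \ref{main}]
Let $h_n=(2/3)^{n/4}h_0$, where $h_0\in(0,1]$ is so small that $2\sum_{n\ge0}h_n\le T$. The numbers $K_n=e^{C_1/h_n^4}>1$ satisfy $K_{n+1}=K_n^{3/2}$. Set
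\[
\delta=K_0^{-2},\qquad t_0=0,\qquad\bv(0)=\bu_0-\tu_0 .
\]
Suppose that $\bv$ and $\bt$ have been constructed up to a time $t_n\le2\sum_{j<n}h_j$, with $\|\bv(t_n)\|\le K_n^{-2}$. This holds for $n=0$ by hypothesis. Lemma \ref{step}, with $a=t_n$ and $h=h_n$, continues them up to a time $t_{n+1}\in(t_n,t_n+2h_n)$ at which
\[
\|\bv(t_{n+1})\|\le K_n^{-3}=K_{n+1}^{-2}.
\]
The construction can therefore be repeated indefinitely. On $I_n=(t_n,t_{n+1})$, the same lemma gives
\begin{equation}\label{summable}
\|\bt\|^2_{\LL^2(\omega\times I_n)}+\cE_{I_n}(\bv)\le K_n^{-2}.
\end{equation}

The times $t_n$ increase to a limit $T_*\le T$. Put $\bv=\mathbf 0$ and $\bt=\mathbf 0$ on $[T_*,T]$. Since $\sum_nK_n^{-2}<\infty$, it follows from \eqref{summable} that $\bt\in\LL^2(Q_\omega)^d$, that $\|\bv(t)\|\to0$ as $t\uparrow T_*$, and that $\bv\in\XX(0,T)$. Equation \eqref{NL}, integrated from $0$ to $t$, holds for $t<T_*$ by construction. It holds at $t=T_*$ by continuity, and for $t>T_*$ because $\bv$ and $\bt$ vanish there.

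As explained in Section \ref{sec2}, $\bu=\tu+\bv$ is then, with a suitable pressure, a weak solution of \eqref{cbf}. Since $\bv(T)=\mathbf 0$, it satisfies $\bu(T)=\tu(T)$.
\end{proof}

\end{document}
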